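# A Sharp Smoothness Threshold for Structured Mixtures of Continuation-ratio Logits Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the large sample behavior of the ordinal regression model of Kang and Kottas (2022), a mixture of continuation-ratio logits regressions with logit stick-breaking weights. Their main theorem gives Kullback-Leibler support at finitely many covariate values, for positive response probabilities. Leaving the prior unchanged, we determine exactly when its posterior attains the minimax rate. With $d$ covariates and $\alpha$-Hölder response probabilities bounded away from zero, the posterior contracts at rate $n^{-\alpha/(2\alpha+d)}$, up to logarithmic factors, if and only if $\alpha\ge (d+1)/2$. No hyperparameter depends on $\alpha$ or $n$. Below the threshold we give polynomial upper and lower bounds, which for one covariate coincide at $n^{-\alpha/3}$. We also obtain Kullback-Leibler support uniformly over compact covariate sets, and strong consistency at every measurable regression function when the covariates have a finite mean. These last two results allow response probabilities to vanish.

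## 1 Introduction

In regression with ordered categories, the object of inference is a vector of response probabilities that varies with the covariates. Bayesian nonparametric mixtures estimate this vector without fixing its functional form. Their flexibility is usually justified through the support of the prior. Support alone, however, says little about how much data is needed to learn a given regression relationship.

Kang and Kottas (2022) proposed a mixture of continuation-ratio logits regressions, with weights from the logit stick-breaking process (LSBP) (Ren et al., 2011; Rigon and Durante, 2021). Covariates enter both weights and atoms linearly, which permits Gibbs sampling. Building on Barrientos et al. (2012), their Theorem 1 states that positive response probabilities are in the Kullback-Leibler (KL) support of the prior, with neighborhoods defined at finitely many covariate values. That notion of support does not yield consistency for continuous covariates, or a rate of convergence.

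Stronger results are available for other priors. Consistency was obtained by Ge and Jiang (2006) for mixtures of logistic experts, and by Pati et al. (2013) and Norets and Pelenis (2014) for covariate-dependent mixtures of densities. Norets and Pati (2017) derived adaptive rates for finite normal mixtures whose weights have a random bandwidth. Bariletto et al. (2026) treat softmax mixtures when the truth is itself a finite mixture. For ordinal responses, Alam and Linero (2025) give near-minimax rates for a tree prior under a cumulative link model with $\alpha\le1$. Tamer and Walker (2026) give rates for categorical regression with Gaussian process priors on stick-breaking logits. We know of no published contraction rate for the model of Kang and Kottas.

The difficulty is that their weights have no bandwidth parameter. The weight coefficients have a fixed normal prior, so sharply localized weights are very improbable. Our starting point is that the atoms behave differently: the inverse-Wishart hyperprior gives steep atoms polynomially small probability. We therefore fit the coarse shape of the regression function with the weights, and its fine detail with the atoms. This achieves the minimax rate for $\alpha\ge(d+1)/2$. A lower bound shows that the posterior is polynomially slower for every smaller $\alpha$.

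Section 2 presents the model and the results. Section 3 considers the two simplified versions of the model, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

## 2 General methodology

### 2.1 The model

Let $Y\in\{1,\dots,C\}$, with $C\ge2$, and $x\in\mathbb R^d$. Denote by $\Delta$ the probability simplex in $\mathbb R^C$, by $e_1,\dots,e_C$ its vertices, and by $\bar e$ its center. Let $\varphi(t)=e^t/(1+e^t)$, and $\varphi_\theta(x)=\varphi\{(1,x^T)\theta\}$ for $\theta\in\mathbb R^{d+1}$. An *atom* is a function $K(\cdot\,;\beta)$ with coordinates
$$K_j(x;\beta)=\varphi_{\beta_j}(x)\prod_{k<j}\{1-\varphi_{\beta_k}(x)\},\qquad \varphi_{\beta_C}\equiv1 .$$
The vector of response probabilities is modeled as
$$p(x)=\sum_{\ell\ge1}\omega_\ell(x)K(x;\beta_\ell),\qquad \omega_\ell=v_\ell T_{\ell-1},\qquad T_\ell=\prod_{h\le \ell}(1-v_h),\qquad v_\ell=\varphi_{\gamma_\ell}. \tag{1}$$
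We call the $v_\ell$ *gates*.

Under the prior $\Pi$, the $\gamma_\ell$ are i.i.d. $N(\gamma_0,\Gamma_0)$. Independently of them, the $\beta_{j\ell}$ are conditionally independent $N(\mu_j,\Sigma_j)$, and the $(\mu_j,\Sigma_j)$ have independent normal-inverse-Wishart priors. All hyperparameters are fixed, at any values giving proper, nondegenerate distributions.

The data are $n$ i.i.d. pairs with $X\sim Q$ and $\Pr(Y=j\mid X=x)=p^0_j(x)$. We write $\Pi_n$ for the posterior and $E_{p^0}$ for expectation over the data.

Let $B$ be the closed unit ball, and let $|\cdot|$ and $|\cdot|_1$ be the Euclidean and $\ell_1$ norms. Define
$$\|p\|_\infty=\sup_B|p|_1,\qquad \|p\|_{k,Q}^k=\int|p|_1^k\,dQ,\qquad d_H^2(p,q)=\int\sum_j(\sqrt{p_j}-\sqrt{q_j})^2\,dQ .$$
Then $\|p-q\|_{2,Q}\le2d_H(p,q)$ and $d_H^2(p,q)\le\|p-q\|_{1,Q}$.

For $\alpha=k+t$, with $k$ an integer and $0<t\le1$, the $C^\alpha$ norm bounds the derivatives up to order $k$ and the $t$-Hölder constants of those of order $k$. For $L>0$ and $0<\eta<1/C$, set
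$$\mathcal H_d(\alpha)=\Big\{p^0:\mathbb R^d\to\Delta\ :\ \|p^0-\bar e\|_{C^\alpha}\le L,\ \ \min_jp^0_j\ge\eta\Big\}.$$
The rates are expressed through
$$s=\frac{d+1}2,\qquad \kappa=\max\Big\{0,1-\frac\alpha s\Big\},\qquad r=\frac{\alpha}{2\alpha+d+m_d\kappa},\qquad r^*=\frac{\alpha}{2\alpha+d+2\kappa}, \tag{2}$$
where $m_1=2$, and $m_d=5$ for $d\ge2$. Constants $c$, and those implied by $\lesssim$, never depend on $n$. Statements involving $n$ are for all sufficiently large $n$.

### 2.2 Approximation properties

A *finite mixture* is a function $\sum_{\ell\le N}\omega_\ell K(\cdot\,;\beta_\ell)+T_NK(\cdot\,;\beta_{N+1})$, and its *cost* is $N+\sum_{\ell\le N}|\gamma_\ell|^2$. A *flat mixture* is a finite convex combination of atoms, with weights that do not depend on $x$.

The first lemma supplies the coarse approximation. It uses the fact that normalized Gaussian kernel weights are multinomial logit weights, as in Norets and Pati (2017). We reproduce such weights by cycling through many small gates.

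**Lemma 1.** *Every continuous $q:\mathbb R^d\to\Delta$ can be approximated, uniformly on any compact set, by finite mixtures with constant atoms. If $q\in C^\alpha(\mathbb R^d)$ and $a<\alpha$, the approximation also holds in $C^a(2B)$.*

The second lemma supplies the fine detail. The index $(d+1)/2$ is familiar from ridge function approximation (Petrushev, 1998; Mao et al., 2024). The integral representation in the proof combines Radon inversion with deconvolution, as in Fu and Wang (2026). For our purposes the coefficients must also be small enough to serve as mixture weights.

**Lemma 2.** *Fix $0<a\le\alpha$ and $\eta>0$. There is $c_0>0$ with the following property. Let $1\le\Omega\le n^{1/(2d+1)}$. Put $V=1$ if $a>s$, and $V=\Omega^{s-a}\log n$ if $a\le s$. Let $q\in\Delta$ have coordinates at least $\eta$, and let $F\in C^\alpha(2B;\mathbb R^C)$ satisfy $\sum_jF_j=0$ and $V\|F\|_{C^a}\le c_0$. Then there is a flat mixture $g$, with $O(\Omega^d\log^{2d}n)$ atoms whose coefficients are $O(\Omega\log n)$, such that*
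$$\|q+F-g\|_\infty\lesssim\|F\|_{C^\alpha}\Omega^{-\alpha}+n^{-1}.$$

When $\alpha\le s$, we can apply Lemma 2 only on small regions, and the resulting flat mixtures must be joined together. A gate carries only one atom, and successive gates do not produce proportional weights. The next lemma shows that a block of gates can nevertheless carry an entire flat mixture.

**Lemma 3.** *Let $g$ be a flat mixture of $M$ atoms, let $J$ be an integer with $M\le J\le n$, and let $z$ be an affine function. There is a list of $O(J\log^2n)$ gates with log-odds $z(x)+b_k$, where $|b_k|\lesssim\log n$, each carrying an atom $K^{(k)}$ of $g$, with the following properties. Writing $\zeta=e^{z(x)}$, its weights $\omega_k$ and remaining mass $T$ satisfy $e^{-\zeta}\le T\le(1+\zeta)^{-1}$, and*
$$\Big|\sum_k\omega_kK^{(k)}-(1-T)g\Big|_1\lesssim\frac{1-T}{J}\qquad\text{wherever }\zeta\le n^6 .$$

Together, the lemmas give a quantitative and uniform version of the support property.

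**Proposition 1.** *For every $\alpha>0$ there is $b>0$ such that, with $\epsilon_n=n^{-r}\log^bn$,*
$$\inf_{p^0\in\mathcal H_d(\alpha)}\Pi\big(\|p-p^0\|_\infty\le\epsilon_n\big)\ge e^{-n\epsilon_n^2}.$$

### 2.3 Limits to model flexibility

For a constant $A_0$, consider the parameter sets
$$\mathcal S(N,\epsilon)=\Big\{\sum_{\ell\le N}|\gamma_\ell|^2\le A_0N,\ \ \int T_N\,dQ\le\epsilon\Big\}.$$
The atoms are left unrestricted, because their marginal prior has heavy tails.

**Lemma 4.** *The constant $A_0$ can be chosen so that, for every $Q$, $N\ge1$ and $0<\epsilon<1/2$,*
$$\Pi\{\mathcal S(N,\epsilon)^c\}\le2\epsilon^{-1}e^{-cN}.$$
*If $R\ge1$ and $Q(|x|>R)\le\epsilon$, the functions $p$ arising from $\mathcal S(N,\epsilon)$ are covered by $\exp\{O(N\log(R/\epsilon))\}$ balls of radius $O(\epsilon)$ in $\|\cdot\|_{1,Q}$. The constants depend only on the prior.*

Within $\mathcal S(N,\epsilon)$, only a small fraction of the gates can be steep. Below the threshold, this prevents the mixture from following most oscillating perturbations, however the atoms are chosen.

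**Proposition 2.** *Let $\alpha<s$. Suppose that $Q(B)=1$, and that $Q$ dominates a positive multiple of Lebesgue measure on some cube. There is $b>0$ such that the following holds with $\epsilon=n^{-r^*}\log^{-b}n$. For any fixed $c_1>0$ and measurable $\bar p:B\to\Delta$, there is a smooth, compactly supported function $g$, depending on $n$, with $\sup|g|\lesssim\epsilon$, $\|g\|_{C^\alpha}\lesssim1/\log n$, and*
$$\|p_1-\bar p_1-g\|_{L^2(Q)}\gtrsim\epsilon\quad\text{throughout }\mathcal S(\lceil c_1n\epsilon^2\rceil,n^{-2}).$$
*The implied constants do not depend on $c_1$ or $\bar p$.*

### 2.4 Kullback-Leibler support and posterior contraction

Write $\mathrm{KL}_x(p^0,p)=\sum_jp^0_j(x)\log\{p^0_j(x)/p_j(x)\}$.

**Theorem 1.** *Let $\epsilon>0$.*

*(a) If $\mathcal X\subset\mathbb R^d$ is compact and $p^0:\mathcal X\to\Delta$ is continuous, then $\Pi\{\sup_{x\in\mathcal X}\mathrm{KL}_x(p^0,p)<\epsilon\}>0$.*

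*(b) If $\int|x|\,dQ<\infty$ and $p^0:\mathbb R^d\to\Delta$ is measurable, then $\Pi\{\int\mathrm{KL}_x(p^0,p)\,dQ<\epsilon\}>0$, and $\Pi_n\{d_H(p,p^0)>\epsilon\}\to0$ almost surely.*

Theorem 1 of Kang and Kottas (2022) is the case of part (a) in which $\mathcal X$ is finite and $p^0$ is positive. Our main result gives the speed of convergence.

**Theorem 2.** *Let $Q(B)=1$, and define $r$ and $r^*$ by (2).*

*(a) For every $\alpha>0$ there is $b>0$ such that*
$$\sup_{p^0\in\mathcal H_d(\alpha)}E_{p^0}\Pi_n\big\{d_H(p,p^0)>n^{-r}\log^bn\big\}\to0 .$$
*The same holds, with $r$ computed in dimension $k$, over all $p^0(x)=q(Ax)$ such that $q\in\mathcal H_k(\alpha)$ and $A$ is a $k\times d$ matrix with orthonormal rows.*

*(b) Let $\alpha<(d+1)/2$, and let $Q$ be as in Proposition 2. There is $b>0$ such that*
$$\inf_{p^0\in\mathcal H_d(\alpha)}E_{p^0}\Pi_n\big\{\|p-p^0\|_{2,Q}\le n^{-r^*}\log^{-b}n\big\}\to0 .$$
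*Moreover, for some fixed $p^0\in\mathcal H_d(\alpha)$, the expectation tends to zero along a subsequence.*

For uniform $Q$, the minimax rate over $\mathcal H_d(\alpha)$ is $n^{-\alpha/(2\alpha+d)}$ (Yang, 1999). We have $r=\alpha/(2\alpha+d)$ when $\alpha\ge s$, and $r^*<\alpha/(2\alpha+d)$ when $\alpha<s$. For $d=1$ and $\alpha<1$, we have $r=r^*=\alpha/3$. This gives the following.

**Corollary 1.** *Let $Q$ be uniform on $B$. Up to logarithmic factors, the posterior contracts at the minimax rate over $\mathcal H_d(\alpha)$ if and only if $\alpha\ge(d+1)/2$. For $d=1$, its exact worst-case rate exponent is $\min\{\alpha/3,\ \alpha/(2\alpha+1)\}$.*

The second statement of Theorem 2(a) shows that the posterior also adapts to unknown linear structure. For example, under a single-index truth with $\alpha\ge1$, it attains $n^{-\alpha/(2\alpha+1)}$ up to logarithmic factors, for any fixed $d$.

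## 3 Specific models for ordinal regression

Kang and Kottas (2022) also consider two simplified models. The common-atoms model keeps the LSBP weights and uses constant atoms, with conditionally normal logits. The common-weights model keeps the atoms in (1) and uses weights that do not depend on $x$.

**Proposition 3.** *(a) Theorem 1 holds for the common-atoms model.*

*(b) Let $x_1,x_2,x_3$ be distinct points lying in this order on a line, and let $p^0_1$ take the values $0.9,0.1,0.9$ at them. Every common-weights mixture $p$ satisfies $\max_i\mathrm{KL}_{x_i}(p^0,p)\ge0.045$.*

Part (b) shows that the common-weights assertion in Corollary 1 of their Supplementary Material does not hold as stated. Their support argument takes the Gaussian copulas of the linear predictors to have positive densities, but these copulas are singular at more than $d+1$ covariate values. Our proofs do not use that argument, so they also confirm their theorem for the general model independently.

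## 4 Discussion

With fixed hyperparameters, the structured mixture adapts to every smoothness level $\alpha\ge(d+1)/2$, and it is polynomially suboptimal at every lower level. The two parts of the prior have distinct roles. The hyperprior on $\Sigma_j$ supplies the steep atoms used for the upper bound, whereas the normal tails of the $\gamma_\ell$ drive the lower bound.

For $d\ge2$ and $\alpha<(d+1)/2$, we have not determined the exact exponent, which lies between $r$ and $r^*$. The logarithmic factors are not optimized. The rates assume bounded covariates and probabilities bounded away from zero. All results concern the infinite mixture, rather than a truncation at a fixed level.

---

# Supplementary Material

## S1 Auxiliary results

**Stability.** Consider two stick-breaking sequences with proportions $v_\ell$ and $v'_\ell$. Generate both stopping indices from the same uniform variables. The two procedures first disagree at step $\ell$ with probability at most $T_{\ell-1}|v_\ell-v'_\ell|$. Hence
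$$\sum_{\ell\le N}|\omega_\ell-\omega'_\ell|+|T_N-T'_N|\le2\sum_{\ell\le N}T_{\ell-1}|v_\ell-v'_\ell|. \tag{S1}$$
If all log-odds differ by at most $t\le1$, then $|v_\ell-v_\ell'|\le2tv_\ell$, so the left side is at most $4t$. That bound is trivial for $t>1$. The same estimates apply to atoms, which also have stick-breaking form.

Given a finite mixture $p^\dagger$ with $N$ gates and $0<t\le1$, append the gate with coefficient $(\log(1/t),0)$. If the coefficient vectors of the first $N+1$ gates and atoms of $p$ are each within $t$ of these targets, then
$$|p(x)-p^\dagger(x)|_1\lesssim t(1+|x|). \tag{S2}$$
This event has positive prior probability.

**Covering logistic functions.** The class $\{\varphi_\theta\}$ is a monotone transform of a finite-dimensional vector space, so it is VC-subgraph. For every probability measure $P$ and $0<\epsilon<1$, it has an $\epsilon$-net in $L^1(P)$ consisting of at most $(c/\epsilon)^c$ of its members, where $c$ depends only on $d$ (van der Vaart and Wellner, 1996, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18).

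**Posterior bounds.** Let $\mathcal K(\epsilon)$ be the set on which the first two moments of $\log\{p^0_Y(X)/p_Y(X)\}$ are at most $\epsilon^2$. Suppose that $\Pi\{\mathcal K(\epsilon)\}\ge e^{-n\epsilon^2}$ and $n\epsilon^2\ge1$. Then, for any parameter set $\mathcal S$,
$$E_{p^0}\Pi_n(\mathcal S^c)\le(n\epsilon^2)^{-1}+e^{3n\epsilon^2}\Pi(\mathcal S^c). \tag{S3}$$
If also $\mathcal S$ is covered by $e^{n\bar\epsilon^2}$ Hellinger balls of radius $\bar\epsilon\ge\epsilon$, then, with universal constants,
$$E_{p^0}\Pi_n\big(\mathcal S\cap\{d_H(p,p^0)>c\bar\epsilon\}\big)\lesssim(n\epsilon^2)^{-1}. \tag{S4}$$
See Ghosal et al. (2000, Lemma 8.1, Theorem 7.1 and the proof of Theorem 2.1). When $Q(B)=1$ and $\min_j p^0_j\ge\eta$, Taylor expansion shows that $\|p-p^0\|_\infty\le\epsilon\le\eta/2$ implies $p\in\mathcal K(c\epsilon)$.

## S2 Proofs of theoretical results

### S2.1 Proof of Lemma 1

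By mixing $q$ with a small multiple of $\bar e$, we may assume that its values are interior points of $\Delta$. Every such point is a constant atom. The Gaussian smoothing of $q$ can be written as
$$q_\sigma(x)=\frac{\int q(y)\exp\{x^Ty/\sigma^2-|y|^2/(2\sigma^2)\}\,dy}{\int\exp\{x^Ty/\sigma^2-|y|^2/(2\sigma^2)\}\,dy}.$$
As $\sigma\to0$, it converges to $q$ uniformly on compact sets. If $q\in C^\alpha$, the $q_\sigma$ are bounded in $C^\alpha$, so compact embedding gives convergence in $C^a(2B)$.

For fixed $\sigma$, truncated Riemann sums approximate both integrals, with all their derivatives, on compact sets. It therefore suffices to approximate $\sum_{i\le m}w_iq_i/\sum_{i\le m}w_i$, where each $\log w_i$ is affine and each $q_i$ is a constant atom.

Take gates with odds $\tau w_1,\dots,\tau w_m$ and atoms $q_1,\dots,q_m$. Repeat this cycle $J$ times, and give the remaining mass to $q_1$. The resulting finite mixture is
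$$(1-T^J)\frac{\sum_iw_i^\tau q_i}{\sum_iw_i^\tau}+T^Jq_1,\qquad w_i^\tau=\frac{w_i}{\prod_{h\le i}(1+\tau w_h)},\qquad T=\prod_{h\le m}(1+\tau w_h)^{-1}<1 .$$
Let $J\to\infty$ and then $\tau\to0$. Both limits hold with all derivatives on compact sets. ∎

### S2.2 Proof of Lemma 2

*Band limiting.* Fix $j<C$. Let $G$ be the product of $F_j$ and a fixed smooth cutoff, equal to one on $B$ and supported in the interior of $2B$. Define $\widehat G_\Omega(\xi)=\widehat G(\xi)\chi(\xi/\Omega)$, where $\chi$ is smooth, radial, equal to one near zero and supported in $B$.

The associated convolution kernel has vanishing moments of all positive orders. Taylor's formula and the compact support of $G$ give, for $t\ge1$,
$$\sup|G-G_\Omega|\lesssim\|F\|_{C^\alpha}\Omega^{-\alpha},\qquad\int_{|\xi|\ge t}|\widehat G|^2\lesssim\|G-G_t\|_{L^2}^2\lesssim t^{-2a}\|F\|_{C^a}^2 .$$
Summing over dyadic shells,
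$$\int|\xi|^{d+1}|\widehat G_\Omega(\xi)|^2d\xi\lesssim V^2\|F\|^2_{C^a}\le c_0^2. \tag{S5}$$

*Integral representation.* Fourier inversion in polar coordinates gives $G_\Omega(x)-G_\Omega(0)=\int_{|u|=1}g_u(u^Tx)\,du$, with counting measure when $d=1$. Here $g_u$ is the real function
$$g_u(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\widehat G_\Omega(\rho u)|\rho|^{d-1}(e^{i\rho t}-1)\,d\rho .$$
Put $R=\Omega\log n$. The kernel $R\varphi'(R\,\cdot)$ has Fourier transform $(\pi\rho/R)/\sinh(\pi\rho/R)$, which is at least $1/4$ for $|\rho|\le\Omega$. Hence $g_u'$ is the convolution of this kernel with a real function $m_u\in L^2$. By Plancherel's identity and (S5), $\int\|m_u\|_{L^2}^2du\lesssim c_0^2$. Since $g_u(0)=0$,
$$G_\Omega(x)=G_\Omega(0)+\int_{|u|=1}\int_{\mathbb R}m_u(t)\big\{\varphi(R(u^Tx-t))-\varphi(-Rt)\big\}\,dt\,du .$$

For $x\in B$ and $|t|>2$, the term in braces is at most $e^{-R(|t|-1)}$ in absolute value. By Cauchy-Schwarz, this region contributes $O(1/n)$, and the integral of $|m_u(t)|$ over the remaining region is $O(c_0)$. We remove negative coefficients using $-\varphi(z)=\varphi(-z)-1$. Thus, on $B$,
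$$G_\Omega=a_j+\int\varphi_\theta\,d\nu_j(\theta)+O(1/n),$$
where $\nu_j$ is a positive measure on $\{|\theta|\le3R\}$, and both $|a_j|$ and the mass of $\nu_j$ are $O(c_0)$.

*Reducing the number of terms.* The function $\varphi$ is analytic and bounded by one on $|\operatorname{Im}z|\le\pi/2$. By Bernstein's theorem on polynomial approximation of analytic functions, each of these $\varphi_\theta$ is within $O(Re^{-cD/R})$ of a polynomial of degree $D$ on $B$. Choose $D\lesssim R\log n$ to make this error at most $1/n$.

Polynomials of degree $D$ form a space of dimension $O(D^d)$. By Carathéodory's theorem, we may replace $\nu_j$ by a measure of the same mass with $O(D^d)$ support points $\theta_{jm}$ and masses $\nu_{jm}$, at an additional error $O(1/n)$.

*Forming a mixture.* Choose $c_0$ so small that $\sum_j|a_j|+\sum_{j,m}\nu_{jm}\le\eta$. Since $F=\sum_{j<C}F_j(e_j-e_C)$, the function $q+F$ is approximated to the stated accuracy by
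$$\sum_{j,m}\nu_{jm}\big\{\varphi_{\theta_{jm}}e_j+(1-\varphi_{\theta_{jm}})e_C\big\}+\Big\{q+\sum_ja_j(e_j-e_C)-\sum_{j,m}\nu_{jm}e_C\Big\}.$$
The last vector is nonnegative, and its coordinates sum to $1-\sum\nu_{jm}$. The display is therefore a convex combination of vertices and of functions $\varphi_\theta e_j+(1-\varphi_\theta)e_C$.

Each such function is within $O(1/n)$ of the atom with $\beta_j=\theta$ and $\beta_k=(-\log n,0)$ for $k\ne j$. Vertices are approximated in the same way, using intercepts $\pm\log n$. ∎

### S2.3 Proof of Lemma 3

*Construction.* Let $\lambda_m$ be the weights of $g$. Replacing them by $(1-1/n)\lambda_m+1/(nM)$ changes $g$ by at most $2/n$, so we may assume $\lambda_m\ge n^{-2}$.

Put $D=\lceil\log n\rceil$. Color the real line with period $1/D$, giving color $m$ to an interval of length $\lambda_m/D$ in each period. Within $[-7D,7D]$, divide each interval of color $m$ into $\lceil\lambda_mJ\rceil$ equal parts. Add the two outer half-lines as two further intervals, and assign them any color.

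This yields $O(JD^2)$ consecutive intervals $(t_{k-1},t_k)$. The bounded ones have lengths between $n^{-4}$ and $1/J$. Set
$$\tau_k=\varphi(t_k),\qquad a_k=\tau_k-\tau_{k-1},\qquad b_k=\log a_k,$$
and give gate $k$ the atom corresponding to its color. Then $|b_k|\lesssim\log n$ and $\sum_ka_k=1$. The bounds on $T=\prod_k(1+\zeta a_k)^{-1}$ follow. In particular, $1-T\ge\zeta_1/2$, where $\zeta_1=\min(\zeta,1)$.

*Comparison with continuous time.* Assume $\zeta\le n^6$. Let
$$w(t)=\zeta\varphi'(t)e^{-\zeta\varphi(t)},\qquad\tilde\omega_k=\int_{t_{k-1}}^{t_k}w .$$
The $\tilde\omega_k$ are stick-breaking weights with proportions $1-e^{-\zeta a_k}$. These differ from the gates $\zeta a_k/(1+\zeta a_k)$ by at most $(\zeta a_k)^2$. By (S1),
$$\sum_k|\omega_k-\tilde\omega_k|+|T-e^{-\zeta}|\le2\sum_ke^{-\zeta\tau_{k-1}}(\zeta a_k)^2 .$$
For the two half-lines, $\tilde\omega_k\le\zeta a_k\le\zeta_1/n$. For the other intervals, $(\log\varphi)'\le1$ gives $a_k\le2\tau_{k-1}/J$ and $\tau_k\le3\tau_{k-1}$. The right side is therefore at most
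$$\frac{4\zeta_1}n+\frac4J\int_0^1\zeta^2\tau e^{-\zeta\tau/3}d\tau\lesssim\frac{\zeta_1}J. \tag{S6}$$

*Mass of each color.* For $|y|\le\pi/4$, direct calculation gives $|\varphi'(t+iy)|\le2\varphi'(t)$ and $\operatorname{Re}\varphi(t+iy)\ge\varphi(t)/\sqrt2$. Hence $\int|w(t+iy)|\,dt\lesssim\zeta_1$. Shifting the contour gives $|\widehat w(\xi)|\lesssim\zeta_1e^{-\pi|\xi|/4}$. By Poisson summation, uniformly in $t$,
$$D^{-1}\sum_{l\in\mathbb Z}w(t+l/D)=1-e^{-\zeta}+O(\zeta_1/n).$$
Thus the periodic set of color $m$ has $w$-mass $\lambda_m\{1-e^{-\zeta}+O(\zeta_1/n)\}$. Recoloring the half-lines moves mass at most $2\zeta_1/n$. Summing over colors and using (S6) proves the lemma. ∎

### S2.4 Proof of Proposition 1

Let $p^\dagger$ be a finite mixture of cost $G\ge1$, whose atom coefficient vectors have norm at most $n$. Apply (S2) with $t=1/n$. The conditions on the gates have probability at least $\exp(-cG\log^2n)$.

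The normal-inverse-Wishart density assigns probability at least $n^{-c}$ to the event that $n^2I\preceq\Sigma_j\preceq2n^2I$ and $|\mu_j|\le1$ for all $j$. On this event, each condition on a $\beta_{j\ell}$ has conditional probability at least $n^{-c}$. Therefore
$$\Pi\big(\|p-p^\dagger\|_\infty\le c/n\big)\ge\exp(-cG\log^2n). \tag{S7}$$

Put $\epsilon=n^{-r}$. It now suffices to construct such a mixture with
$$\|p^\dagger-p^0\|_\infty\lesssim\epsilon,\qquad G\le n\epsilon^2\log^cn, \tag{S8}$$
uniformly over $\mathcal H_d(\alpha)$. In both cases below, $\Omega\le n^{1/(2d+1)}$.

**Case $\alpha>s$.** Fix $a\in(s,\alpha)$. Let $\rho=C\eta/2<1/2$ and $q=(p^0-\rho\bar e)/(1-\rho)$, which takes values in $\Delta$. By Lemma 1 there is a finite mixture $q^\dagger$ such that
$$F=(1-\rho)(q-q^\dagger)/\rho\quad\text{satisfies}\quad\|F\|_{C^a(2B)}\le c_0 .$$
The possible functions $q$ form a precompact subset of $C^a(2B)$. Hence $q^\dagger$ can be taken from a finite list that does not depend on $p^0$ or $n$. Its cost, its coefficients and $\|F\|_{C^\alpha(2B)}$ are then uniformly bounded.

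We have $p^0=\rho(\bar e+F)+(1-\rho)q^\dagger$. Lemma 2, with $\Omega=\epsilon^{-1/\alpha}$, gives a flat mixture $g$ within $O(\epsilon)$ of $\bar e+F$. As in Section S2.3, we may assume that its weights satisfy $\lambda_m\ge n^{-2}$.

Realize $p^\dagger=\rho g+(1-\rho)q^\dagger$ by constant gates with weights $\rho\lambda_m$, followed by the gates of $q^\dagger$. The constant gates lie in $[\rho n^{-2},1/2]$, so their log-odds are $O(\log n)$. The cost is $O(\Omega^d\log^{2d+2}n)$, and $\Omega^d=n\epsilon^2$. This proves (S8).

**Case $\alpha\le s$.** Set $\Omega=\epsilon^{-1/s}$ and $\delta=\epsilon^{\kappa/\alpha}\log^{-2/\alpha}n$. Then
$$\delta\to0,\qquad\delta^\alpha\Omega^{s-\alpha}=\log^{-2}n,\qquad\delta^\alpha\Omega^{-\alpha}\le\epsilon,\qquad\Omega/\delta=\epsilon^{-1/\alpha}\log^{2/\alpha}n .$$

*Local mixtures.* For $x_0\in B$, write
$$p^0(x_0+4\delta y)=p^0(x_0)+P(y)+F(y),$$
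where $P$ contains the Taylor terms of positive degree less than $\alpha$. On $2B$ we have $\|P\|_{C^{s+1}}\lesssim\delta$ and $\|F\|_{C^\alpha}\lesssim\delta^\alpha$. The coordinates of each sum to zero.

Apply Lemma 2 to $p^0(x_0)+2P$ with both smoothness indices equal to $s+1$, and to $p^0(x_0)+2F$ with both equal to $\alpha$. Average the two results and return to the variable $x$. We obtain a flat mixture $g_{x_0}$ within $O(\epsilon)$ of $p^0$ on $\{|x-x_0|\le4\delta\}$. Its coefficients are $O(\Omega\delta^{-1}\log n)=o(n)$.

Since $1/\epsilon=\Omega^s\le\Omega^d$, there is an integer $J\lesssim\Omega^d\log^{2d}n=o(n)$ that exceeds both $1/\epsilon$ and the number of atoms in every $g_{x_0}$.

*Joining the mixtures.* Let $I=\lceil\delta^{-2}\rceil$ if $d\ge2$, and $I=\lceil\delta^{-1}\rceil$ if $d=1$. Put $t=1/I$ and $\rho_i=1-(i-1)t$ for $1\le i\le I$. Choose a set $\mathcal U$ of $O(\delta^{1-d})$ unit vectors such that $\max_{u\in\mathcal U}u^Tx\ge|x|-t$ on $B$. A $\sqrt t$-net of the sphere works for $d\ge2$, and $\{\pm1\}$ works for $d=1$.

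For each pair $(i,u)$, apply Lemma 3 to $g_{\rho_iu}$ with
$$z_{i,u}(x)=2\log n\,\{3+(u^Tx-\rho_i)/t\}.$$
Concatenate the blocks in increasing order of $i$, and finish with the atom $\bar e$. Each gate has coefficient norm $O(I\log n)$. Up to powers of $\log n$, the cost is at most
$$I^3|\mathcal U|\,\Omega^d\lesssim\delta^{-m_d}(\Omega/\delta)^d\le\epsilon^{-(d+m_d\kappa)/\alpha}\log^cn=n\epsilon^2\log^cn .$$
In particular, there are at most $n$ blocks.

Fix $x\in B$, and let $i(x)$ be the largest $i$ with $|x|\le\rho_i$. Some $u$ has $u^Tx\ge\rho_{i(x)}-2t$, and hence $z_{i(x),u}(x)\ge2\log n$. The mass remaining after level $i(x)$ is therefore at most $n^{-2}$. Blocks with $z_{i,u}(x)<-2\log n$ receive total weight at most $1/n$.

Every other block has $|x|\le\rho_i$ and $u^Tx\ge\rho_i-4t$. The first inequality gives $z_{i,u}(x)\le6\log n$. Together they give $|x-\rho_iu|^2\le8t\le8\delta^2$ if $d\ge2$, and $|x-\rho_iu|\le4\delta$ if $d=1$. By Lemma 3, the contribution of such a block, divided by its total weight, is within $O(\epsilon)$ of $p^0(x)$. Summing over blocks proves (S8). ∎

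### S2.5 Proof of Lemma 4

For $A_0$ large, a Chernoff bound gives $\Pi(\sum_{\ell\le N}|\gamma_\ell|^2>A_0N)\le e^{-N}$. The ratio of the mean to the standard deviation of $(1,x^T)\gamma_\ell$ is bounded over $x\in\mathbb R^d$. Hence $\inf_xE_\Pi v_\ell(x)>0$, and $E_\Pi\int T_NdQ\le e^{-cN}$. Markov's inequality gives the first claim.

Round all coordinates of $\gamma_1,\dots,\gamma_N$ toward zero, to multiples of $\epsilon/R$. The rounded vector lies in a ball of radius $\sqrt{A_0N}$ in $\mathbb R^{(d+1)N}$. A volume comparison shows that it has at most $(cR/\epsilon)^{(d+1)N}$ possible values. By (S1), the rounded weights $\omega'_\ell$ satisfy $\sum_{\ell\le N}|\omega_\ell-\omega'_\ell|\lesssim\epsilon$ for $|x|\le R$.

Given these weights, replace each $\varphi_{\beta_{j\ell}}$ by an element of an $\epsilon$-net in $L^1(P_\ell)$, where $dP_\ell\propto\omega'_\ell\,dQ$. There are at most $(c/\epsilon)^{cN}$ choices. By (S1), the total error is at most a constant times $\epsilon\sum_\ell\int\omega'_\ell\,dQ\le\epsilon$. The region $|x|>R$ and the components beyond $N$ contribute $O(\epsilon)$. ∎

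### S2.6 Proof of Proposition 2

After a translation and dilation, we may take the cube to be $[0,1]^d$. This changes coefficient norms and Hölder norms by bounded factors. Put $N=\lceil c_1n\epsilon^2\rceil$, and choose
$$\Omega\asymp\epsilon^{-1/s}\log^3n,\qquad h\asymp(\epsilon\log n)^{1/\alpha},\qquad\delta=\Omega h,$$
with $\Omega$ and $1/\delta$ integers. This is possible because $\delta\asymp\epsilon^{\kappa/\alpha}\log^{3+1/\alpha}n\to0$. Let $m=h^{-d}$. For $b$ sufficiently large, depending only on $\alpha$ and $d$,
$$m^{-1}N\delta^2\log n\asymp n\epsilon^{(2\alpha+d+2\kappa)/\alpha}\log^{7+(d+2)/\alpha}n\to0. \tag{S9}$$

Partition the unit cube into *boxes* of side $\delta$, and each box into $\Omega^d$ *cells* of side $h$. Fix a smooth $\psi$ supported inside the unit cube, with $\int\psi=0$ and $\int\psi^2=1$. Let $\psi_i(x)=\psi\{(x-x_i)/h\}$ be its copy in cell $i$, and define
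$$\Psi f=\Big(h^{-d}\int f\psi_i\Big)_{i\le m}.$$
We measure vectors by their root mean square. Then $\Psi$ is a contraction from $L^2([0,1]^d)$. The same holds on each box, with normalized Lebesgue measure.

The main task is to prove that
$$\{\Psi p_1:\ p\text{ arises from }\mathcal S(N,n^{-2})\}\ \text{ has an }\epsilon/4\text{-net of size }e^{o(m)}. \tag{S10}$$

*Step 1: separating the steep gates.* Let $a_\ell=\varphi_{\beta_{1\ell}}$. Replacing $p_1$ by $f=\sum_{\ell\le N}\omega_\ell a_\ell$ costs $O(1/n)$ in $L^2$. Call gate $\ell\le N$ *steep* if $|\gamma_\ell|>1/(\sqrt d\,\delta)$, and *mild* otherwise. There are $O(N\delta^2)$ steep gates.

Let $\mathcal A$ be an $n^{-3}$-net of $\{\varphi_\theta\}$ in $L^1([0,1]^d)$, consisting of at most $n^c$ members of that class. Replace every $a_\ell$ and every steep gate by a nearest member of $\mathcal A$. Each replacement changes $f$ by at most $n^{-3}$ in $L^1$. Since $N\le n$ and $0\le f\le1$, the total change in $L^2$ is $O(1/n)$.

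By (S9), the ordered list of steep gates and their functions $a_\ell$ now has $e^{o(m)}$ possible values. Fix one such list, and consider the stick-breaking mixture formed from it alone. Let $H_j$ be the sum of its first $j$ terms, and $W_j$ its remaining mass after $j$ gates. Then $0=H_0\le H_1\le\dots\le1$. Each $W_j$ is a product of logistic functions of affine forms, and is therefore log-concave.

Let $U_k$ be the weights formed from the mild gates alone, and let $U_\infty$ be their remaining mass. View the gates as independent Bernoulli trials, and condition on the first mild success. This gives
$$f=\sum_kU_k\{H_{j(k)}+W_{j(k)}a_k\}, \tag{S11}$$
where $k$ ranges over the mild indices and $\infty$, $a_\infty=0$, and $j(k)$ counts the steep gates preceding $k$.

*Step 2: expanding the mild weights.* Fix a box with center $x_0$, and put $y=2(x-x_0)/\delta\in[-1,1]^d$. On the complex polydisc $\max_i|y_i|\le2$, every mild log-odds has imaginary part at most one in absolute value. Its odds $o_k$ therefore satisfy $|1+o_k|\ge1+|o_k|/2$.

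It follows that $|U_k|$ is at most twice the stick-breaking weight formed from the odds $|o_k|/2$. Hence $\sum_k|U_k|\le2$ on the polydisc. Cauchy's formula gives
$$U_k=\sum_\nu c_{k\nu}y^\nu,\qquad\sum_k|c_{k\nu}|\le2\cdot2^{-(\nu_1+\dots+\nu_d)} .$$
Discarding the terms with $\max_i\nu_i>2\log n$ costs $O(1/n)$. By (S11), what remains of $f$ on the box lies in $2^{d+1}$ times the sum of the absolutely convex hulls of
$$\mathcal V_1=\{y^\nu H_j\},\qquad\mathcal V_2=\{y^\nu W_ja:\ a\in\mathcal A\}.$$
Both families have at most $n^c$ members, all bounded by one. Neither family depends on the mild gates.

*Step 3: covering the hulls.* We use Maurey's sampling argument, in a form close to that of Makovoz (1996). Suppose that $n^c$ vectors in the unit ball of a Hilbert space each lie within distance $\rho$ of a subspace of dimension $D$. Then any fixed multiple of their absolutely convex hull has an $\epsilon/16$-net of log-cardinality
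$$O\{(1+D+\rho^2/\epsilon^2)\log n\}. \tag{S12}$$
Indeed, the projection onto the subspace is covered by a volume argument. The orthogonal part is the mean of a random vector of norm $O(\rho)$, with values in a fixed set of size at most $2n^c+1$. An average of $O(1+\rho^2/\epsilon^2)$ independent copies has mean squared error at most $(\epsilon/32)^2$. Counting the possible averages gives (S12).

For $\mathcal V_1$, group the $H_j$ according to their means on the box, using intervals of length $\epsilon$. By monotonicity, two functions in one group have mean squared difference at most $\epsilon$. Take the span of the monomials multiplied by one representative from each group. Then (S12) applies to $\Psi\mathcal V_1$ with $D\lesssim\epsilon^{-1}\log^dn$ and $\rho^2=\epsilon$.

For $\mathcal V_2$, the function $W_ja$ is log-concave with values in $[0,1]$. Its variation along any line is thus at most two. A monomial also has variation at most two along each coordinate segment in the box. Every $v\in\mathcal V_2$ therefore satisfies $\int_{\rm box}|\nabla v|\lesssim\delta^{d-1}$. Since $\int\psi_i=0$, the Poincaré inequality gives
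$$(\Psi v)_i^2\le|(\Psi v)_i|\lesssim h^{1-d}\int_{{\rm cell}\ i}|\nabla v| .$$
The average over the cells of the box is $O(\Omega^{-d}h^{1-d}\delta^{d-1})=O(1/\Omega)$. Hence (S12) applies to $\Psi\mathcal V_2$ with $D=0$ and $\rho^2\lesssim1/\Omega$.

On each box we obtain an $\epsilon/8$-net of log-cardinality
$$O\Big(\frac{\log^{d+1}n}\epsilon+\frac{\log n}{\Omega\epsilon^2}\Big)=o(\Omega^d).$$
The last equality uses $\Omega^d\gtrsim\epsilon^{-1}\log^{3d}n$ and $\Omega^{d+1}\epsilon^2\asymp\log^{3(d+1)}n$. Take the product over the $\delta^{-d}$ boxes, and then the union over the lists in Step 1. Since $1/n=o(\epsilon)$, this proves (S10).

*Step 4: choosing the perturbation.* Consider the $2^m$ vectors $\Psi\bar p_1+\epsilon\sigma$, for $\sigma\in\{\pm1\}^m$. Two of them in a common ball of radius $\epsilon/2$ differ in at most $m/4$ signs. By Hoeffding's inequality, such a ball contains at most $2^me^{-m/8}$ of them.

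By (S10), one of these vectors is farther than $\epsilon/2$ from every net point, and hence farther than $\epsilon/4$ from every $\Psi p_1$. For its signs, set $g=\epsilon\sum_i\sigma_i\psi_i$. Then $\Psi g=\epsilon\sigma$, so $\|p_1-\bar p_1-g\|_{L^2([0,1]^d)}\ge\epsilon/4$. Finally, $\sup|g|\lesssim\epsilon$ and $\|g\|_{C^\alpha}\lesssim\epsilon h^{-\alpha}\lesssim1/\log n$. ∎

### S2.7 Proof of Theorem 1

(a) Extend $p^0$ to a continuous map $\mathbb R^d\to\Delta$, using Tietze's theorem and projection onto $\Delta$. Fix $0<t<1$, and put $q=t\bar e+(1-t)p^0$. By Lemma 1, there is a finite mixture $p^\dagger$ within $t^2/(2C)$ of $p^0$ on $\mathcal X$.

The function $t\bar e+(1-t)p^\dagger$ is a finite mixture with first gate $t$ and first atom $\bar e$. By (S2), with positive prior probability, $\sup_{\mathcal X}|p-q|_1\le t^2/C$, and the coefficient vectors of the first component are within one of these targets. On this event, $p_j\ge(1-t)q_j\ge(1-t)^2p_j^0$ on $\mathcal X$. Hence $\sup_{\mathcal X}\mathrm{KL}_x(p^0,p)\le-2\log(1-t)$, which is less than $\epsilon$ for small $t$.

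(b) On the event just described, the first component alone gives $p_j(x)\ge\exp\{-c_t(1+|x|)\}$ for all $j$ and $x$. The constant $c_t$ does not depend on $\mathcal X$. By Lusin's theorem for the finite measure $(1+|x|)\,dQ$, choose a compact $\mathcal X$ on which $p^0$ is continuous and such that $\int_{\mathcal X^c}c_t(1+|x|)\,dQ\le t$. Then
$$\int\mathrm{KL}_x(p^0,p)\,dQ\le t-2\log(1-t)$$
with positive prior probability. This proves the support statement.

For consistency we use the extended Schwartz theorem (Ghosal and van der Vaart, 2017, Theorem 6.23). Given KL support, it suffices to find, for every $\epsilon>0$, sets with exponentially small prior complement and Hellinger $\epsilon$-entropy at most $n\epsilon^2$. Since $d_H^2\le\|\cdot\|_{1,Q}$, Lemma 4 shows that $\mathcal S(\lfloor c_2n\rfloor,c_3\epsilon^2)$ has both properties, if first $c_3$ and then $c_2$ are chosen small enough. ∎

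### S2.8 Proof of Theorem 2

(a) Let $\epsilon_n$ be as in Proposition 1. The prior mass condition for (S3) and (S4) holds with $\epsilon=c\epsilon_n$, uniformly in $p^0$. Take $\mathcal S=\mathcal S(\lceil c_1n\epsilon_n^2\rceil,n^{-2})$.

By Lemma 4, the right side of (S3) tends to zero when $c_1$ is large. The same lemma bounds the Hellinger entropy of $\mathcal S$, at radius $O(1/n)$, by $O(n\epsilon_n^2\log n)$. Apply (S4) with $\bar\epsilon=\epsilon_n\log n$, and increase $b$.

For $p^0(x)=q(Ax)$, construct the mixture in (S8) for $q$, in dimension $k$. The matrix $A$ maps $B$ into the unit ball of $\mathbb R^k$, and composition with $A$ preserves all coefficient norms. The error and cost are thus unchanged. Now (S7), applied in dimension $d$, gives the required prior mass, and the rest of the proof is the same.

(b) As in Castillo (2008), we show that a neighborhood of the truth has too little prior mass to receive posterior mass. Call $\bar p:\mathbb R^d\to\Delta$ *admissible* if $\bar p-\bar e$ is smooth and compactly supported, $\|\bar p-\bar e\|_{C^\alpha}<L$, and $\inf_{j,x}\bar p_j(x)>\eta$. The constant $\bar e$ is admissible.

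Fix an admissible $\bar p$, and let $\epsilon$ and $g$ be as in Proposition 2. Then $p^{[n]}=\bar p+g(e_1-e_C)$ is admissible for large $n$.

Apply Proposition 1 to $\bar p$ with smoothness $s+1$ and a suitable $L$. The resulting exponent exceeds $r^*$, so $\Pi(\|p-\bar p\|_\infty\le\epsilon)\ge e^{-n\epsilon^2}$. Since $\sup|g|\lesssim\epsilon$, the prior mass condition for (S3) holds at $p^{[n]}$ with radius $c\epsilon$, where $c$ does not depend on $c_1$.

For $c_1$ large, (S3) and Lemma 4 give
$$E_{p^{[n]}}\Pi_n\big\{\mathcal S(\lceil c_1n\epsilon^2\rceil,n^{-2})^c\big\}\to0 .$$
By Proposition 2, with $\underline\epsilon_n=\epsilon/\log n$,
$$E_{p^{[n]}}\Pi_n\big(\|p-p^{[n]}\|_{2,Q}\le2\underline\epsilon_n\big)\to0. \tag{S13}$$
This proves the first statement, with $b$ increased by one.

For the second, set $p^{(0)}=\bar e$ and $n_0=1$. Given $p^{(k-1)}$, apply the construction with $\bar p=p^{(k-1)}$ at a sample size $n_k>n_{k-1}$, and call the result $p^{(k)}$. Take $n_k$ so large that $p^{(k)}$ is admissible, the expectation in (S13) is at most $1/k$, and $p^{(k)}-p^{(k-1)}$ is at most $2^{-k}n_{k-1}^{-2}$ in both $\|\cdot\|_{C^\alpha}$ and $\|\cdot\|_\infty$.

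The sequence converges to some $p^0\in\mathcal H_d(\alpha)$, with $\|p^0-p^{(k)}\|_\infty\le n_k^{-2}$. The laws of $n_k$ observations under $p^0$ and $p^{(k)}$ differ by at most $1/n_k$ in total variation. Since $n_k^{-2}\le\underline\epsilon_{n_k}$ for large $k$,
$$E_{p^0}\Pi_{n_k}\big(\|p-p^0\|_{2,Q}\le\underline\epsilon_{n_k}\big)\le1/k+1/n_k\to0 .\qquad∎$$

### S2.9 Proof of Proposition 3

(a) The mixtures used in Section S2.7 have constant atoms, and the common-atoms prior gives positive probability to every neighborhood of finitely many such atoms. Lemma 4 does not involve the prior for the atoms. The proof of Theorem 1 therefore applies unchanged.

(b) Each $\varphi_{\beta_{1\ell}}$ is monotone along the line and takes values in $[0,1]$. Averaging with constant weights gives
$$|p_1(x_1)-p_1(x_2)|+|p_1(x_2)-p_1(x_3)|\le1 .$$
The corresponding sum for $p^0_1$ is $1.6$, so $|p_1(x_i)-p^0_1(x_i)|\ge0.15$ for some $i$. Pinsker's inequality gives $\mathrm{KL}_{x_i}(p^0,p)\ge2(0.15)^2=0.045$. ∎
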